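# The Horizon of Explainability in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer of a social learning network can try to explain the public beliefs by estimating how strongly each agent influences every other one. We determine how far along the network such explanations can reach. The setting is adaptive social learning with a fixed step-size $\delta$, a fixed hidden graph on $N$ agents, a fixed true state, and independent signals with bounded, nondegenerate log-likelihood ratios. For influence measures that discount a path of length $t$ by $\gamma^t$, we find the minimax entrywise error after $T$ rounds, up to constants, in the worst case over graphs and likelihoods. The rate changes at $\gamma=1-\delta$, which is exactly the discount used by Shumovskaia, Ntemos, Vlaski and Sayed. Write $n=T/\log N$ and count paths of all lengths. Below the threshold the error is $n^{-1/2}$. At the threshold it is larger by the factor $\sqrt{\log\min\{n,N\}}$, and above it by a power of $\min\{n,N\}$. The lower bounds come from explicit layered networks, and an online algorithm matches them. The construction also gives, for one likelihood model, two networks with mixing time $O(\log N)$ that take order $N$ rounds or more to distinguish. One agent holds over 93% of the Perron centrality in the first and under 2% in the second.

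## I. Introduction

In social learning, a network of agents tries to identify a true hypothesis. Each agent repeatedly updates its belief with a private observation and pools it with the beliefs of its neighbors [2]–[4]. We work with the adaptive rule of [4], in which a step-size $\delta$ shrinks old evidence by the factor $\rho=1-\delta$ in every round. The exchanged beliefs are public. The observations and the matrix $A$ of combination weights are hidden.

Shumovskaia, Ntemos, Vlaski and Sayed [1] asked how an outside observer can explain the opinions in such a network. They estimate $A$ by a stochastic gradient recursion and bound its steady-state mean-square deviation. They then score the influence of one agent on another by a sum over paths, discounting a path of length $t$ by $\rho^t$. Later work ranks agents using the Perron vector of $A$, without knowing the likelihoods [5], or estimates the effects of interventions [6]. In each case the explanation is computed from an estimate of the graph. This leaves open how accurate any explanation of a large network can be after $T$ rounds, and whether long paths can be accounted for at all.

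We answer this question for the measures $\sum_{t\le d}\gamma^tA^t$, which include that of [1] and those of Katz type [7]. The step-size, graph and true state are fixed, and the signals are independent with bounded, nondegenerate log-likelihood ratios. Let $n=T/\log N$, and let $Q\in[4,N]$ bound the total $t$-hop influence of each agent for every $t$. The choice $Q=N$ imposes no restriction. In the worst case over graphs and likelihoods, the best possible entrywise error has order
$$
\frac1{\sqrt n}\Bigg(\sum_{t=1}^{\min\{d,t^\star\}}\Big(\frac\gamma\rho\Big)^{2t}\Bigg)^{1/2},
\qquad t^\star\approx\frac{\log\min\{n,Q\}}{2\log(1/\rho)} .
$$
Thus each additional hop is harder to estimate by a factor $1/\rho$, up to the horizon $t^\star$. The measure of [1] sits exactly where this cost cancels the discount. When its path length is unrestricted, no method estimates it at the rate $\sqrt{\log N/T}$ uniformly over networks. Measures that discount less lose a polynomial factor. The Perron vector, which does not discount at all, can require order $N$ rounds even when the mixing time is $O(\log N)$.

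The closest results outside social learning concern graph signals and vector autoregressions. Roddenberry and Segarra [8] rank eigenvector centralities without inferring the edges, for undirected graphs and independent signal snapshots. Han, Lu and Liu [9] estimate a transition matrix entrywise at the rate $\sqrt{\log N/T}$. They require its spectral norm to be below one, and their constants depend on norms of the stationary covariance and its inverse. A stochastic matrix can have spectral norm of order $\sqrt N$. Multi-step responses in high dimension are treated under sparsity assumptions in [10], [11]. We need none of these conditions, and we know of no earlier result that identifies the threshold or the rates at and above it.

Our algorithm combines existing ideas: local projections [12], balancing weights [13], and weights chosen online to preserve a martingale structure [14]. It computes the weights with Spencer's hyperbolic cosine potential [15], in the manner of Blackwell approachability [16]. The lower bounds use classical testing inequalities [17]. Layered examples that amplify errors also appear, for a different problem, in offline reinforcement learning [18].

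Section II gives the model. Section III states the lower bound and develops the matching algorithm. Section IV draws the consequences for pairwise influence, centrality and topology. The longer proofs are in the appendices.

## II. Social Learning Model

There are $N$ agents and a set of hypotheses $\Theta=\{\theta_0,\dots,\theta_H\}$, one of which is the fixed true state $\theta^\star$. At time $i$, agent $k$ observes $\zeta_{k,i}\sim L_k(\cdot|\theta^\star)$ and computes
$$
\psi_{k,i}(\theta)\propto L_k^\delta(\zeta_{k,i}|\theta)\,\mu_{k,i-1}^{1-\delta}(\theta),
\qquad
\mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}^{a_{\ell k}}(\theta). \tag{1}
$$
The matrix $A=[a_{\ell k}]$ is left-stochastic, so $P=A^{\mathsf T}$ is row-stochastic. We say that $k$ *listens to* $\ell$ when $a_{\ell k}>0$. Define the $N\times H$ matrices
$$
[\Lambda_i]_{k,j}=\log\frac{\psi_{k,i}(\theta_0)}{\psi_{k,i}(\theta_j)},
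\qquad
[\mathcal L_i]_{k,j}=\log\frac{L_k(\zeta_{k,i}|\theta_0)}{L_k(\zeta_{k,i}|\theta_j)} .
$$
Taking logarithms in (1) gives, as in [1],
$$
\Lambda_i=\rho P\Lambda_{i-1}+\delta\mathcal L_i,\qquad \rho=1-\delta\in(0,1). \tag{2}
$$

**Assumption 1 (Connected network).** The graph is strongly connected and has a self-loop.

The Perron vector $u$, with $Au=u$ and $\mathbf 1^{\mathsf T}u=1$, is then unique and positive.

**Assumption 2 (Bounded log-ratios).** The matrix $\Lambda_0$ is deterministic. Its entries, and those of every $\mathcal L_i$, are at most $b$ in magnitude.

Uniform initial beliefs give $\Lambda_0=0$. By (2), every row of $\Lambda_i$ and $\mathcal L_i$ has Euclidean norm at most $B=\max\{1,b\sqrt H\}$.

**Assumption 3 (Nondegenerate signals).** The observations are independent across agents and i.i.d. over time. For some $\tau>0$ and every $k$, we have $\sum_j\operatorname{Var}([\mathcal L_i]_{k,j})\ge\tau$.

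This is the variance condition displayed in [1]. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\delta,b,\tau,H$ and the discount $\gamma$ introduced next. We write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

## III. Inverse Modeling Problem

### A. Problem Statement

The observer sees $\Lambda_1,\dots,\Lambda_T$. For $\gamma\in(0,1)$ and $d\in\{1,2,\dots,\infty\}$, the target is
$$
F_{\gamma,d}=\sum_{t=1}^d\gamma^tA^t .
$$
The influence measure of [1] is $\eta_d(\ell,k)=H\delta\,[I+F_{\rho,d}]_{\ell k}$.

The difficulty depends on how much influence one agent can gather. For an integer $4\le Q\le N$, let $\mathcal A(Q)$ consist of the matrices that satisfy Assumption 1 and
$$
\sum_k[A^t]_{\ell k}\le Q\qquad\text{for all }\ell\text{ and all }t\ge0. \tag{3}
$$
Every network belongs to $\mathcal A(N)$, and every doubly stochastic one belongs to $\mathcal A(4)$. Since $A^tu=u$, condition (3) also holds whenever $\max_ku_k/\min_ku_k\le Q$.

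Assume $n=T/\log N\ge2$. Define the *horizon* and the rate
$$
t^\star=\left\lceil\frac{\log\min\{n,Q\}}{2\log(1/\rho)}\right\rceil,
\qquad
\Psi=\frac1{\sqrt n}\Bigg(\sum_{t=1}^{\min\{d,t^\star\}}\Big(\frac\gamma\rho\Big)^{2t}\Bigg)^{1/2}. \tag{4}
$$
We will repeatedly use
$$
\min\{n,Q\}\le\rho^{-2t^\star}\le\rho^{-2}\min\{n,Q\}. \tag{5}
$$

### B. Mirror Networks

All lower bounds use one *reference model*. Let $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$, and zero elsewhere. Let $\varphi$ be the quantile function of this density, and put $\chi=\log\int f(y)e^{-y}dy\in(0,1)$. Take $H=1$, $\theta^\star=\theta_0$, uniform initial beliefs, and
$$
L_k(\zeta|\theta_0)=1,\qquad L_k(\zeta|\theta_1)=e^{-\chi-\varphi(\zeta)},\qquad \zeta\in[0,1].
$$
Then $\mathcal L_i=\chi\mathbf 1+\xi_i$, where the entries of $\xi_i$ are i.i.d. with density $f$. Their variance is $1/3-2/\pi^2$, so Assumptions 2 and 3 hold with $b=2$ and $\tau=1/8$. In the lower bounds the observer may know this model, including the true state.

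A *mirror of depth $D$* consists of disjoint layers of agents $V_j^+$ and $V_j^-$, for $0\le j<D$, with sizes
$$
W_0=1,\qquad W_j=\lceil\rho^{-D-j}\rceil\quad(j\ge1).
$$
The two agents in layer zero are the *sources* $\ell^+$ and $\ell^-$. For $j\ge1$, each agent in $V_j^\pm$ averages uniformly over $V_{j-1}^\pm$. Let the row vector $U_j^\pm$ be the uniform distribution on $V_j^\pm$, and set $\Delta_j=U_j^+-U_j^-$. Then
$$
\Delta_jP=\Delta_{j-1}\ \ (j\ge1),\qquad \|\Delta_j\|_2^2=\frac2{W_j}. \tag{6}
$$
Summing geometric series gives
$$
\sum_{j<D}\frac{\rho^{-2j}}{W_j}\le\frac1\delta,\qquad 2\sum_{j<D}W_j\le\frac{6\rho^{-2D}}\delta. \tag{7}
$$

Suppose an outside agent moves weight from $V_{t-1}^-$ to $V_{t-1}^+$. This transfers the same amount of $t$-hop influence from $\ell^-$ to $\ell^+$. Yet the two layers have almost the same average log-belief ratio. The sources' evidence arrives attenuated by a factor of order $\rho^t$, and the evidence of the intermediate agents averages out. The next lemma quantifies how hard such a change is to see.

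**Lemma 1 (Hidden signs).** Let $\mathcal K$ be a set of agents, called listeners, and let $v_k$, $k\in\mathcal K$, be row vectors. Suppose that
$$
P_\sigma=\bar P+\sum_{k\in\mathcal K}\sigma_ke_kv_k
$$
is row-stochastic for every $\sigma\in\{\pm1\}^{\mathcal K}$. Suppose also that $v_k\bar P^re_{k'}=0$ for all $k,k'\in\mathcal K$ and $r\ge0$. Put
$$
\Sigma^2=\max_{k\in\mathcal K}\sum_{r\ge0}\rho^{2r+2}\|v_k\bar P^r\|_2^2 .
$$
The following hold under the reference model.

(a) If $|\mathcal K|=1$, the two laws of the observations are within total variation distance $\sqrt{10T\Sigma^2}$.

(b) Suppose $|\mathcal K|\ge64$, $\max_k\|v_k\|_1\le\delta/4$, and $T\Sigma^2\le(\log|\mathcal K|)/160$. If $\sigma$ is uniformly random, every estimator of $\sigma$ errs with probability at least $0.3$.

*Proof.* See Appendix A. ∎

**Theorem 1 (Lower bound).** Let $N\ge512$, $4\le Q\le N$, $n\ge2$ and $1\le d\le\infty$. Under the reference model, every estimator $\widehat F$ satisfies
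$$
\sup_{A\in\mathcal A(Q)}\mathbb E\|\widehat F-F_{\gamma,d}\|_{\max}\ge c\,\Psi .
$$

*Proof.* See Appendix B. ∎

### C. Algorithm Development

An observer who could perturb the log-beliefs in a direction $h$ would see the response $\rho^tP^th$ after $t$ rounds. We imitate this experiment passively. The algorithm weights the rounds so that the weighted average of the observed states is nearly proportional to $h$. It then applies the same weights to later states.

Two further properties are needed. The weights must sum to zero, which removes the unknown mean of $\mathcal L_i$. They must also be nearly uncorrelated over time, so that errors at different lags add in quadrature. A single potential function controls all three requirements.

**Algorithm 1 (Balanced response estimation).** The inputs are $h\in\mathbb R^N$ with $\|h\|_2\le1$, coefficients $w\in\mathbb R^D$, and a window of $2m+D$ rounds, renumbered from $1$. Set
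$$
J=N+H+D,\quad \omega=\log(2NJ),\quad \kappa=\frac{\delta\tau^{3/2}}{5B^2},\quad \lambda=\frac{\sqrt{\omega/m}}{2B}.
$$
Let $g=\operatorname{col}\{\kappa h,0\}\in\mathbb R^J$ and $S_0=0$. Put $z_i=0$ for $i\notin[1,2m]$.

1. For $i=1,\dots,m$, form the $J\times H$ matrix $G_i$ and the vector $p_i$ given by
$$
G_i=\operatorname{col}\{\Lambda_i,\ I_H,\ z_{i-1}^{\mathsf T},\dots,z_{i-D}^{\mathsf T}\},\qquad p_i=\sinh(\lambda S_{i-1}),
$$
with $\sinh$ applied entrywise. Choose a unit vector $z_i\in\mathbb R^H$ that minimizes $p_i^{\mathsf T}G_iz_i$. Set $S_i=S_{i-1}+G_iz_i-g$.
2. For $i=m+1,\dots,2m$, set $z_i=-\bar z$, where $\bar z=m^{-1}\sum_{j\le m}z_j$.
3. Return
$$
\widehat y=\frac1{\kappa m}\sum_{i=1}^{2m}\sum_{t=1}^Dw_t\Lambda_{i+t}z_i .
$$

**Lemma 2 (Response error).** Let Assumptions 2 and 3 hold, and let $m\ge\omega$. Run Algorithm 1 on one window for $N$ inputs $h^1,\dots,h^N$, which may depend on earlier rounds. Then
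$$
\mathbb E\max_\ell\Big\|\widehat y^{\,\ell}-\sum_{t=1}^Dw_t\rho^tP^th^\ell\Big\|_\infty
\le C\|w\|_2\sqrt{\frac\omega m}\Big(1+D\sqrt{\frac\omega m}\Big)^{1/2}.
$$

*Proof.* See Appendix C. ∎

We use the algorithm in two ways. Up to the horizon, we take $h=e_\ell$ and read off the response directly, paying a factor $\rho^{-t}$ at lag $t$. Beyond the horizon, we restart it on fresh rounds with the current estimate of $P^te_\ell$ as the direction. By (3), a restart costs only a factor of order $\sqrt Q$. The two costs are comparable when $\rho^{-2t}\approx Q$.

**Theorem 2 (Achievability).** Let $4\le Q\le N$, $n\ge2$ and $1\le d\le\infty$. There is an estimator such that, for every signal model satisfying Assumptions 2 and 3,
$$
\sup_{A\in\mathcal A(Q)}\mathbb E\|\widehat F-F_{\gamma,d}\|_{\max}\le C\,\Psi .
$$
The estimator uses $\delta,b,\tau,Q$. It needs neither the likelihoods nor the true state.

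*Proof.* See Appendix D. ∎

## IV. Agent Influence and Explainability

Theorems 1 and 2 determine the minimax error for the reference model. They therefore determine it for every class of models that contains the reference model and satisfies Assumptions 2 and 3 with fixed $b,\tau,H$.

**Corollary 1 (Threshold at the forgetting factor).** In this setting, let $N\ge512$, $n\ge2$ and $\bar n=\min\{n,Q\}$. The minimax error for $F_{\gamma,\infty}$ over $\mathcal A(Q)$ has order
$$
\begin{cases}
n^{-1/2}, & \gamma<1-\delta,\\[2pt]
n^{-1/2}\sqrt{\log\bar n}, & \gamma=1-\delta,\\[2pt]
n^{-1/2}\,\bar n^{(1-\alpha)/2}, & \gamma>1-\delta,
\end{cases}
\qquad \alpha=\frac{\log\gamma}{\log(1-\delta)} .
$$
For the measure $\eta_d$ of [1], it has order $\sqrt{\min\{d,\log\bar n\}/n}$.

*Proof.* Sum the geometric series in (4) and use (5). ∎

For example, take $\delta=0.1$, as in the simulations of [1], and $\gamma=0.99$. Over all networks, the optimal error decays only like $n^{-\alpha/2}$, with $\alpha/2\approx0.048$, until $n$ reaches $N$. The slowdown requires unequal influence. On doubly stochastic networks, Theorem 2 with $Q=4$ gives $Cn^{-1/2}$ for every fixed $\gamma$.

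We next consider the Perron vector, which enters the ranking in [5]. Define the *mixing time* as the least $t$ for which $\max_k\|A^te_k-u\|_1\le1/2$.

**Theorem 3 (Perron centrality).** Let $N,M\ge C$. Consider the networks that satisfy Assumption 1 and have mixing time at most $M$.

(a) Two of these networks differ only in the weights used by one agent, and some agent $\ell$ has $u_\ell>0.93$ in the first and $u_\ell<0.02$ in the second. Under the reference model, their observation laws are within total variation distance $1/2$ whenever
$$
T\le c\min\{N,e^{cM}\}.
$$
For such $T$, every estimator of $u_\ell$ has expected error above $1/5$ on one of them.

(b) Under Assumptions 2 and 3, there is an estimator with $\mathbb E\|\widehat u-u\|_\infty\le1/8$ on all these networks whenever
$$
T\ge C\min\{M^3N,e^{CM}\}\log N .
$$

*Proof.* See Appendix E. ∎

When $M$ is a sufficiently large multiple of $\log N$, the required time is therefore between $cN$ and $CN\log^4N$. For comparison, a standard testing argument shows that learning the edges can take much longer.

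**Proposition 1 (Topology).** For $N\ge8$, there is a family of uniformly averaging networks, satisfying Assumption 1, that is indexed by $(1/8+o(1))N^2$ bits. Each bit selects one of two edges. Under the reference model with uniformly random bits, every guess of a given bit errs with probability at least $1/2-5\sqrt T/N$.

*Proof.* Form $W=\lfloor N/4\rfloor$ pairs of agents, and let each paired agent average over all unpaired agents. Let one unpaired agent average over everybody. Each remaining agent averages over itself and one member of each pair, selected by a bit.

Condition on all bits but one, which concerns a pair $\ell^\pm$. Lemma 1(a) applies with $v=(e_{\ell^+}-e_{\ell^-})^{\mathsf T}/(2W+2)$, because $v\bar P=0$. Here $\Sigma^2\le8/N^2$, so the total variation distance is at most $9\sqrt T/N$. ∎

At fixed accuracy, then, $O(\log N)$ rounds suffice for all the influences $\eta_\infty(\ell,k)$. In the worst case, centrality requires at least order $N$ rounds and the edge set at least order $N^2$.

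**Remark 1.** A small mean-square deviation, the criterion in [1], does not by itself certify an explanation on a large network. Take the two networks of Appendix E with $D=2$. Their combination matrices differ by $O(1/N)$ in squared Frobenius norm. Their values of $\eta_2(\ell^+,k)$ differ by $0.96\,H\delta\rho^2$.

## V. Conclusions

The rate at which agents forget limits how far an observer can trace their influence. For fixed $\delta$ and $\gamma$, we have found the optimal entrywise error as a function of the network size, the observation time, the path length and the concentration of influence. The measure of [1] lies on the boundary between the usual rate and polynomially slower ones.

Three restrictions should be kept in mind. The lower bounds use one smooth signal model and do not exclude faster rates for special likelihoods. The constants are not uniform as $\delta\to0$. Finally, the bounds in Theorem 3 differ by logarithmic factors and by the constant in the exponent.

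## Appendix A: Proof of Lemma 1

Put $x_i=(\Lambda_i-\chi(1-\rho^i)\mathbf 1)/\delta$. Then $x_0=0$ and $x_i=\rho P_\sigma x_{i-1}+\xi_i$. Induction on $r$ gives $v_kP_\sigma^r=v_k\bar P^r$. Hence
$$
s_{k,i}:=\rho v_kx_{i-1}=\sum_{r=0}^{i-2}\rho^{r+1}v_k\bar P^r\xi_{i-1-r}.
$$
This variable does not depend on $\sigma$ or on any listener's noise. The matrix $\bar P$ is row-stochastic, being the average of the $P_\sigma$. Therefore
$$
\mathbb Es_{k,i}^2\le\Sigma^2,\qquad |s_{k,i}|\le\|v_k\|_1/\delta .
$$

The vectors $x_i-\rho\bar Px_{i-1}$, for $i\le T$, are an invertible transformation of the data, and the transformation does not involve $\sigma$. Their coordinates are $\xi_{k,i}$ for $k\notin\mathcal K$ and $\xi_{k,i}+\sigma_ks_{k,i}$ for $k\in\mathcal K$. Condition on the coordinates outside $\mathcal K$. The shifts $s_{k,i}$ are then known, and the listeners give independent binary testing problems.

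Since $\|(\sqrt f)'\|_{L^2}^2=\pi^2/4$, the Hellinger affinity in one round satisfies
$$
\int\sqrt{f(y-s)f(y+s)}\,dy\ge1-\tfrac12(2s)^2\tfrac{\pi^2}4\ge1-5s^2. \tag{8}
$$
Let $\mathfrak a_k$ be the product of these affinities over the $T$ rounds of listener $k$. We use two standard facts [17, Ch. 2]. The total variation distance is at most $\sqrt{2(1-\mathfrak a_k)}$, and the Bayes error under equal priors is at least $\mathfrak a_k^2/4$.

For (a), inequality (8) gives $1-\mathfrak a_k\le5\sum_is_{k,i}^2$. Average over the conditioning and apply Jensen's inequality.

For (b), call $k$ *good* if $\sum_is_{k,i}^2\le4T\Sigma^2$. By Markov's inequality, each listener is good with probability at least $3/4$. Hence at least half the listeners are good with probability at least $1/2$.

Since $|s_{k,i}|\le1/4$, we have $1-5s_{k,i}^2\ge e^{-10s_{k,i}^2}$. A good listener thus has $\mathfrak a_k\ge e^{-40T\Sigma^2}\ge|\mathcal K|^{-1/4}$. The posterior of $\sigma$ is a product measure. So, when at least half the listeners are good, the conditional probability of recovering all signs is at most
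$$
\big(1-\tfrac14|\mathcal K|^{-1/2}\big)^{|\mathcal K|/2}\le e^{-\sqrt{|\mathcal K|}/8}\le e^{-1}.
$$
The error probability is at least $(1-e^{-1})/2>0.3$. ∎

## Appendix B: Proof of Theorem 1

*Parameters.* Let $t_0$ be the least integer with $\rho^{2t_0-2}\le\delta/12$. Set
$$
D=\max\{1,\min\{d,t^\star-t_0\}\},\qquad w_t=(\gamma/\rho)^t\quad(1\le t\le D).
$$
The sum $\|w\|_2^2$ omits at most the last $t_0$ terms of the geometric sum in (4). Hence $n^{-1/2}\|w\|_2\ge c\Psi$.

A mirror of depth $D$ has at most $Q/2$ agents. For $D=1$ it has two agents, and for $D\ge2$ the claim follows from (5) and (7).

*Construction.* Form $\lfloor N/Q\rfloor$ disjoint blocks of $Q$ agents. These cover at least $N/2$ agents, and any others listen only to themselves. Each block contains a mirror of depth $D$ and one reference agent $k_0$. Its remaining agents, at least $Q/4$ of them, are listeners. Thus $|\mathcal K|\ge N/8\ge64$ and $\log|\mathcal K|\ge\frac23\log N$.

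Within each block, define
$$
v=\sum_{t=1}^D\beta_t\Delta_{t-1},\qquad
\beta_t=\frac{c_0}{\sqrt n}\,\frac{\rho^{-t}w_t}{\|w\|_2},\qquad
c_0=\frac{\rho\,\delta^{3/2}}{25}.
$$
By the Cauchy–Schwarz inequality and (5),
$$
\|v\|_1=2\sum_t\beta_t\le\frac{2c_0\,\rho^{-D}}{\sqrt{n\delta}}\le\frac{2c_0}{\rho\sqrt\delta}\le\frac\delta4 .
$$
Let both sources listen only to $k_0$. Give $k_0$ the row $\bar p=|v|+(1-\|v\|_1)e_{k_0}^{\mathsf T}$, where $|v|$ is taken entrywise. Give listener $k$ the row $\bar p+\sigma_kv$. These rows are probability vectors because $v\mathbf 1=0$.

*The signs are hidden.* The sources have equal rows, so $\Delta_0\bar P=0$. By (6),
$$
v\bar P^r=\sum_{t>r}\beta_t\Delta_{t-1-r}. \tag{9}
$$
This vector is supported on the mirror, as Lemma 1 requires. The $\Delta_j$ are orthogonal, so (6) and (7) give
$$
\Sigma^2=2\sum_{t=1}^D\beta_t^2\rho^{2t}\sum_{j<t}\frac{\rho^{-2j}}{W_j}\le\frac{2c_0^2}{\delta n}.
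$$
Thus $T\Sigma^2\le\frac2{625}\log N\le\frac1{160}\log|\mathcal K|$, and Lemma 1(b) applies.

*The influences determine the signs.* Fix a listener $k$, and put $\phi=e_{\ell^+}-e_{\ell^-}$ for its block. We have $(e_k-e_{k_0})^{\mathsf T}P_\sigma=\sigma_kv$. By (9), $v\bar P^{t-1}\phi$ equals $2\beta_t$ for $t\le D$ and zero afterwards. Therefore
$$
\phi^{\mathsf T}F_{\gamma,d}(e_k-e_{k_0})=2\sigma_k\sum_{t=1}^D\gamma^t\beta_t=2\sigma_k\,\frac{c_0\|w\|_2}{\sqrt n}. \tag{10}
$$
The left side is a signed sum of four entries of $F_{\gamma,d}$. An estimate with entrywise error below $c_0\|w\|_2/(2\sqrt n)$ therefore recovers every sign.

*Connectivity.* Replace $P_\sigma$ by
$$
P_{\sigma,\varepsilon}=(1-\varepsilon)P_\sigma+\varepsilon\mathbf 1\mathbf 1^{\mathsf T}/N .
$$
All its entries are positive, so Assumption 1 holds. By induction, $\mathbf 1^{\mathsf T}P_{\sigma,\varepsilon}^t$ is a convex combination of the vectors $\mathbf 1^{\mathsf T}P_\sigma^s$, $s\le t$. Their entries are at most the block size $Q$. Hence the perturbed networks belong to $\mathcal A(Q)$.

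Both $F_{\gamma,d}$ and the data density $\prod_{i,k}f([x_i-\rho Px_{i-1}]_k)$ are continuous in $P$. By Scheffé's lemma, for small enough $\varepsilon$ every estimator of $\sigma$ still errs with probability at least $1/4$. Also, the left side of (10) keeps its sign and at least half its magnitude. Averaged over $\sigma$, the expected entrywise error is then at least $c_0\|w\|_2/(16\sqrt n)\ge c\Psi$. ∎

## Appendix C: Proof of Lemma 2

Condition on the rounds before the window. Let $\mathcal F_i$ be the history through round $i$.

*Step 1: a fresh observation cannot be cancelled.* Let $p\in\mathbb R^J$ be $\mathcal F_{i-1}$-measurable, and let $p'$ be its first $N$ coordinates. We claim that
$$
\mathbb E\big[\|G_i^{\mathsf T}p\|_2\,\big|\,\mathcal F_{i-1}\big]\ge\kappa\|p'\|_2. \tag{11}
$$
By (2), $G_i^{\mathsf T}p$ is an $\mathcal F_{i-1}$-measurable vector plus $\delta\mathcal L_i^{\mathsf T}p'$. Let $\mathcal L'$ be an independent copy of $\mathcal L_i$, and put $Y=(\mathcal L_i-\mathcal L')^{\mathsf T}p'$. By the triangle inequality, the left side of (11) is at least $\frac\delta2\mathbb E\|Y\|_2$, with $p'$ held fixed.

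The vector $Y$ is a sum of independent centered vectors with norms at most $2B|p'_k|$. Thus
$$
\mathbb E\|Y\|_2^2\ge2\tau\|p'\|_2^2,\qquad \mathbb E\|Y\|_2^4\le3(2B)^4\|p'\|_2^4 .
$$
Hölder's inequality gives
$$
\mathbb E\|Y\|_2\ge\frac{(\mathbb E\|Y\|_2^2)^{3/2}}{(\mathbb E\|Y\|_2^4)^{1/2}}\ge\frac{\tau^{3/2}}{\sqrt6\,B^2}\|p'\|_2 .
$$
Since $2\sqrt6<5$, this proves (11).

*Step 2: balance.* The choice of $z_i$ gives $p_i^{\mathsf T}G_iz_i=-\|G_i^{\mathsf T}p_i\|_2$. Together with (11) and $\|h\|_2\le1$, this yields
$$
\mathbb E\big[p_i^{\mathsf T}(G_iz_i-g)\,\big|\,\mathcal F_{i-1}\big]\le0 .
$$
Since $\tau\le B^2$, we have $\kappa\le B$. The entries of $G_iz_i-g$ are therefore at most $2B$ in magnitude, and $2B\lambda=\sqrt{\omega/m}\le1$.

For $|y|\le1$ we have $\cosh(x+y)\le(1+y^2)\cosh x+y\sinh x$. Hence $\Phi_i=\sum_j\cosh(\lambda[S_i]_j)$ satisfies
$$
\mathbb E[\Phi_i|\mathcal F_{i-1}]\le(1+\omega/m)\Phi_{i-1},
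$$
and $\mathbb E\Phi_m\le Je^\omega$.

Let $Z=\max_\ell\|S_m^\ell\|_\infty$, the maximum being over the $N$ runs. Then $\mathbb Ee^{\lambda Z}\le2NJe^\omega=e^{2\omega}$, so
$$
\mathbb EZ\le4B\sqrt{m\omega}. \tag{12}
$$
In every run, the three blocks of $S_m$ give
$$
\Big\|\sum_{i\le m}\Lambda_iz_i-\kappa mh\Big\|_\infty\le Z,\qquad
m\|\bar z\|_2\le\sqrt HZ,\qquad
\max_{1\le s\le D}\Big|\sum_{i\le m}z_{i-s}^{\mathsf T}z_i\Big|\le Z. \tag{13}
$$

*Step 3: error decomposition.* Iterating (2) gives
$$
\Lambda_{i+t}=\rho^tP^t\Lambda_i+\delta\sum_{r<t}\rho^rP^r\mathcal L_{i+t-r}.
$$
Put $y=\sum_tw_t\rho^tP^th$ and $\bar{\mathcal L}=\mathbb E\mathcal L_i$. Because $\sum_{i\le2m}z_i=0$,
$$
\kappa m(\widehat y-y)=\sum_{t=1}^Dw_t\rho^tP^t\Big(\sum_{i\le2m}\Lambda_iz_i-\kappa mh\Big)+\delta\sum_{r=0}^{D-1}\rho^rP^rX_r, \tag{14}
$$
where
$$
X_r=\sum_j(\mathcal L_j-\bar{\mathcal L})\,\tilde z_{j,r},\qquad \tilde z_{j,r}=\sum_{t=r+1}^Dw_tz_{j+r-t}.
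$$
The matrix $P$ does not increase the $\ell_\infty$ norm, and $\sum_t|w_t|\rho^t\le\|w\|_2/\sqrt\delta$. By (13), the first term in (14) has $\ell_\infty$ norm at most
$$
(1+B\sqrt H)\,Z\,\|w\|_2/\sqrt\delta .
$$
The second has norm at most $\max_r\|X_r\|_\infty$.

*Step 4: the noise.* Each $\tilde z_{j,r}$ is $\mathcal F_{j-1}$-measurable. Split it into the contributions of the first and second halves of the weights.

For the first half, expanding the square and using (13) bounds the sum over $j$ of squared norms by $m\|w\|_2^2+Z\|w\|_1^2$. For the second half, Young's convolution inequality and $\|\bar z\|_2\le1$ give the bound $\|w\|_1^2m\|\bar z\|_2^2\le\sqrt HZ\|w\|_1^2$. Since $\|w\|_1^2\le D\|w\|_2^2$,
$$
\sum_j\|\tilde z_{j,r}\|_2^2\le V:=2\|w\|_2^2\,(m+2\sqrt HDZ).
$$

Apply Hoeffding's lemma conditionally to each increment of $[X_r]_k$. For every $\nu>0$, this gives
$$
\mathbb E\exp\big(\pm\nu[X_r]_k-\nu^2B^2V/2\big)\le1 .
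$$
There are $2N^2D\le e^{2\omega}$ choices of sign, $k$, $r$ and run. Summing over them and applying Jensen's inequality,
$$
\mathbb E\max_{\ell,r}\|X_r^\ell\|_\infty\le\inf_{\nu>0}\Big(\frac{2\omega}\nu+\frac{\nu B^2\,\mathbb EV}2\Big)=2B\sqrt{\omega\,\mathbb EV}.
$$
Insert (12) into both terms of (14) and divide by $\kappa m$. ∎

## Appendix D: Proof of Theorem 2

If $n$ is below a sufficiently large constant, return zero. This suffices because $\|F_{\gamma,d}\|_{\max}\le\gamma/(1-\gamma)$ and $\Psi\ge\gamma/(\rho\sqrt n)$.

Otherwise, put $D=\min\{d,t^\star\}$ and $m=\lfloor T/8\rfloor$. Since $D\le C\log\min\{n,N\}$, we have
$$
\omega\le C\log N,\qquad m\ge\omega,\qquad D\sqrt{\omega/m}\le1,\qquad 2m+D\le T/2 .
$$

*Up to the horizon.* Apply Lemma 2 with $h^\ell=e_\ell$ and $w_t=(\gamma/\rho)^t$. The vector $\sum_{t\le D}\gamma^tP^te_\ell$ is row $\ell$ of $F_{\gamma,D}$. So $F_{\gamma,D}$ is estimated with expected error at most $C\Psi$. This finishes the proof if $d\le t^\star$.

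If $d>t^\star$, the last term of the sum in (4), together with (5), gives
$$
\Psi\ge\gamma^{t^\star}\sqrt{\min\{n,Q\}/n}. \tag{15}
$$
When $n\le Q$, the omitted terms have entries at most $\gamma^{t^\star}/(1-\gamma)\le C\Psi$, and we are again done.

*Beyond the horizon.* Suppose $d>t^\star$ and $n>Q$. We suppress the index $\ell$ and put $q_j=P^{t^\star+j}e_\ell$. By (3), these vectors lie in
$$
\mathcal C=\{q\in[0,1]^N:\|q\|_1\le Q\}.
$$
Every element of $\mathcal C$ has Euclidean norm at most $\sqrt Q$.

Define $\Pi(x)$ by clipping $x-\vartheta\mathbf 1$ to $[0,1]^N$, where $\vartheta\ge0$ is the least value that puts the result in $\mathcal C$. Suppose $q\in\mathcal C$ and $-E^-\le x-q\le E^+$ entrywise, with $E^\pm\ge0$. The clipped version of $x-E^+\mathbf 1$ is at most $q$, so $\vartheta\le E^+$. Therefore
$$
-(E^-+E^+)\le\Pi(x)-q\le E^+. \tag{16}
$$

On the first window, apply Lemma 2 again with $w_{t^\star}=\rho^{-t^\star}$ and all other coefficients zero. This gives an estimate $\tilde q_0$ of $q_0$. Its error $\varepsilon_0$, maximized over entries and over $\ell$, satisfies $\mathbb E\varepsilon_0\le C\sqrt{Q/n}$. Set $\widehat q_0=\Pi(\tilde q_0)$.

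For $j=1,2,\dots$, run Algorithm 1 on a fresh window with
$$
m_j=\lfloor(1-\gamma)\gamma^jT/8\rfloor,\qquad D=1,\qquad h=\widehat q_{j-1}/\sqrt Q,\qquad w_1=\sqrt Q/\rho .
$$
Call the output $\tilde q_j$. If $m_j<\omega$, use no data and put $\tilde q_j=0$. In both cases set $\widehat q_j=\Pi(\tilde q_j)$. These windows use at most $3\sum_jm_j\le3T/8$ rounds.

Let $\varepsilon_j=\max_\ell\|\tilde q_j-P\widehat q_{j-1}\|_\infty$. Then
$$
\mathbb E\varepsilon_j\le C\gamma^{-j/2}\sqrt{Q/n}.
$$
For $m_j\ge\omega$ this is Lemma 2. For $m_j<\omega$ it holds because $\varepsilon_j\le1$ and $\gamma^jn\le C$.

Multiplication by $P$ preserves constant entrywise upper and lower bounds. By (16), we therefore have $-E_j^-\le\widehat q_j-q_j\le E_j^+$, where $E_{-1}^\pm=0$ and
$$
E_j^+=E_{j-1}^++\varepsilon_j,\qquad E_j^-=E_{j-1}^-+\varepsilon_j+E_j^+ .
$$
Both bounds are at most $(j+2)\sum_{i\le j}\varepsilon_i$.

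Estimate the remaining part of row $\ell$ by $\sum_{j=1}^{d-t^\star}\gamma^{t^\star+j}\widehat q_j$. Its expected maximal error is at most
$$
C\gamma^{t^\star}\sqrt{Q/n}\,\sum_{j\ge1}(j+2)\gamma^{j/2}\le C\Psi,
$$
by (15). ∎

## Appendix E: Proof of Theorem 3

*(a) Construction.* Take a mirror of depth $D\ge2$ with $6\rho^{-2D}/\delta\le N-1$, and one listener $k$. Divide all spare agents as evenly as possible between $V_{D-1}^+$ and $V_{D-1}^-$. This can only decrease $\|\Delta_{D-1}\|_2$.

Each source gives weight $1/(20D)$ to $k$ and the rest to itself. The listener uses the row
$$
\tfrac12(U_{D-1}^++U_{D-1}^-)+\sigma v,\qquad v=0.48\,\Delta_{D-1},\qquad \sigma=\pm1 .
$$
Both networks satisfy Assumption 1.

*Centrality.* View $P_\sigma$ as a Markov chain, whose stationary law is $u$. An excursion from $k$ reaches a source in $D$ steps and stays there for a mean time of $20D$. That source is $\ell^\sigma$ with probability $0.98$. Hence
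$$
u_{\ell^\sigma}=0.98\cdot\tfrac{20}{21}>0.93,\qquad u_{\ell^{-\sigma}}=0.02\cdot\tfrac{20}{21}<0.02 .
$$

*Mixing.* From any state, the chain visits $k$ within $21D$ steps with probability at least $1-e^{-1}$. It then reaches $\ell^\sigma$ in $D$ steps with probability $0.98$. It stays there until time $22D$ with probability at least $(1-1/(20D))^{22D}\ge e^{-2}$.

Every row of $P_\sigma^{22D}$ thus gives mass at least $0.08$ to $\ell^\sigma$. By Doeblin's coupling, the mixing time is at most $C_1D$ for an absolute constant $C_1$.

*Indistinguishability.* Now $\Delta_0\bar P=(1-1/(20D))\Delta_0$, so every $v\bar P^r$ is supported on the mirror. By (6) and (7),
$$
\Sigma^2\le2(0.48)^2\rho^{2D}\Bigg(\sum_{j=1}^{D-1}\frac{\rho^{-2j}}{W_j}+\frac1{1-\rho^2}\Bigg)\le\frac{\rho^{2D}}\delta .
$$
Lemma 1(a) bounds the total variation distance by $1/2$ when $T\le\delta\rho^{-2D}/40$. Choose the largest $D$ that satisfies the size constraint and $C_1D\le M$. For $N,M\ge C$, this gives $D\ge2$ and $\rho^{-2D}\ge c\min\{N,e^{cM}\}$.

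Under the two networks, the expected errors in estimating $u_{\ell^+}$ sum to at least $0.91\cdot(1-1/2)$. One of them therefore exceeds $1/5$.

*(b)* Put $t=4M$. After $j$ mixing times, the total variation distance to stationarity is at most $2^{-j}$ [19, Sec. 4.5]. Hence every entry of $P^te_\ell$ is within $1/16$ of $u_\ell$. It remains to estimate these vectors with expected maximal error $1/16$, and there are two ways to do so.

First, apply Lemma 2 with $D=t$, the single nonzero coefficient $w_t=\rho^{-t}$, and $m=\lceil Ct^2\rho^{-2t}\omega\rceil$. This uses at most $Ce^{CM}\log N$ rounds.

Second, start from $\widehat q_0=e_\ell$ and perform $t$ of the one-step updates of Appendix D with $Q=N$. In this case $\Pi$ is ordinary clipping, so the errors simply add. Windows with $m=\lceil Ct^2N\log N\rceil$ make each expected error at most $1/(16t)$. This uses at most $CM^3N\log N$ rounds.

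Choose the method that needs fewer rounds. ∎
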